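# A Series Test for the Consistency of Greedy Online Random Forests

Claude

*Autonomous unpublished manuscript*

## Abstract

The consistency proof for the online random forest of Denil, Matheson and de Freitas rests on leaves that are offered a single feature. We determine when this device can be dropped. Suppose that every leaf compares $k\ge3$ features at many thresholds, and that a leaf at depth $d$ must split after $\beta(d)$ points. Then the forest is consistent for all distributions with continuous marginals if and only if $\sum_d \log\beta(d)/\beta(d)=\infty$. For a fixed number of thresholds and fast-growing $\beta$, a second series decides consistency.

## 1. Introduction

The trees of a random forest are grown greedily: a node compares several features and splits on the one that looks best. Proofs of consistency usually have to work around this step.

Denil, Matheson and de Freitas (2013) gave the first such proof for an online forest. In their algorithm a leaf compares $\min(1+\mathrm{Poisson}(\lambda),D)$ of the $D$ features. The argument that cells shrink uses only the event that this number is one, so that no features are compared at all. This event has probability $e^{-\lambda}$, and two of their three experiments take $\lambda=10$ and $\lambda=2000$. The forests of Breiman (2001) and Saffari et al. (2009) use a fixed number of features.

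We ask how far the theorem extends to a fixed number $k$ of features. The answer depends on the number $\beta(d)$ of points that a leaf at depth $d$ collects before it must split. For two classes, $k\ge 3$ and many thresholds per feature, the forest is consistent for every distribution with continuous marginals exactly when

$$\sum_d \frac{\log\beta(d)}{\beta(d)}=\infty .$$

So $d\log^2 d$ points per split give a consistent forest, and $d\log^{2.01}d$ points do not. When the series diverges, sampling noise in the information gain does the work of the Poisson rule. When it converges, the splits are chosen accurately enough to be misled forever, and we construct a distribution that misleads them. We also give a test for a fixed number of thresholds, as used in the original algorithm.

To our knowledge these are the first necessary and sufficient conditions for the consistency of a greedy online forest.

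## 2. Related Work

Most consistency theorems force the cells to shrink. Meinshausen (2006) and Wager and Athey (2018) require each feature to be split with probability bounded below, and the Poisson rule is one way to arrange this. Bladt and Lemvig (2026) assume shrinking leaves. The online Mondrian forests analysed by Mourtada et al. (2017) choose their splits without looking at the labels.

Theorems for the greedy rule itself typically restrict the regression function. Scornet et al. (2015) and Klusowski and Tian (2024) treat additive models. Chi et al. (2022) and Blum et al. (2023) assume that splits reduce impurity by a sufficient amount. The observation that impurity decreases telescope is standard in this literature. We apply it to indicator functions of the features as well as to the label.

The closest negative result is the example of Biau et al. (2008), in which infinitely many stripes keep a greedy tree from ever cutting a checkerboard. Ferreira (2019) argues informally that informative features can mask an interaction between two others. He notes that the argument does not prove inconsistency, since late splits might repair the damage. Our example uses the same masking idea. What it adds is a mask of the weakest strength that sampling noise cannot break, together with a proof that nothing weaker works.

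Chetverikov et al. (2026) prove inconsistency for forests with bounded leaves, where the failure is one of variance. Our leaves grow, and the failure is one of bias. Xu et al. (2026) study noise-driven splits as an obstacle to optimal rates.

Among online methods, the Hoeffding tree of Domingos and Hulten (2000) aims to reproduce the split that would be chosen with unlimited data. Our results quantify how closely a tree with irrevocable splits can approach that aim and remain consistent.

## 3. Greedy Online Random Forests

We study the algorithm of Denil et al. (2013) with a fixed number $k\le D$ of candidate features. The number of thresholds may depend on the depth. The data are i.i.d. pairs in $\mathbb R^D\times\{0,1\}$, and $\eta(x)=\mathbb P(Y=1\mid X=x)$. Throughout, each coordinate of $X$ has a continuous distribution function.

### 3.1 Forest and Tree Construction

The forest is a majority vote of trees that read the same data and use independent randomness. Each tree assigns each arriving point to its *structure* stream with probability $\pi\in(0,1)$, and otherwise to its *estimation* stream. Initially a tree has one leaf, of depth 0.

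### 3.2 Leaf Splitting Mechanism

The parameters are a number $\tau>0$ and positive integers $m(d),\alpha(d),\beta(d)$. A new leaf at depth $d$ proceeds as follows.

1. It draws $k$ distinct coordinates uniformly at random.
2. It projects its first $m(d)$ structure points onto these coordinates. This gives $km(d)$ *candidate* splits of the form $\{x_j\le s\}$.
3. It then starts *counting*. Each child of each candidate records one label histogram for each stream. A candidate is *valid* once both its children have counted at least $\alpha(d)$ estimation points.
4. After each counted structure point, it finds the valid candidate, if any, with the largest information gain on the counted structure points. Ties are broken by a fixed rule. It splits at this candidate if the gain exceeds $\tau$, or if the leaf has counted at least $\beta(d)$ estimation points.

Both children of a candidate have positive probability almost surely, so every leaf is eventually split.

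The original pseudo-code starts each candidate's counters when that candidate is created, and includes inherited points in the count compared with $\beta(d)$. We start all these counters together, so that candidates are compared on the same sample. Our theorems concern this convention.

We keep all leaves active. The proofs are unchanged if a leaf first waits for a place in a bounded fringe, provided the wait ends at a finite stopping time.

We assume that

$$\beta \text{ is nondecreasing},\qquad \beta(d)\ge3\alpha(d),\qquad \frac{\alpha(d)}{\log (d\,m(d))}\to\infty. \tag{1}$$

For constant $m$, the last condition is weaker than the original requirement $\alpha(d)/d\to\infty$.

### 3.3 Prediction

A new leaf keeps the estimation histogram it recorded as a candidate child, and continues to update it. Let $\eta_t(x)$ be the fraction of ones in the histogram of the leaf containing $x$ at time $t$. The tree votes 1 at $x$ if $\eta_t(x)>1/2$.

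## 4. Theory

This section states the results and explains how they fit together. Complete proofs are in Appendix A. A forest is *consistent* if its probability of error tends to the Bayes risk as $t\to\infty$.

**Theorem 1.** *Assume (1).*

*(i) If $\sum_d\log\beta(d)/\beta(d)=\infty$, then the forest is consistent for every distribution in which $X$ has continuous marginals. This holds for all $k$, $m(\cdot)$ and $\tau$.*

*(ii) If the series converges, $k\ge3$ and $m(d)/\log d\to\infty$, then there is a distribution with $X$ uniform on $[0,1]^D$ for which the excess risk stays bounded away from zero, however many trees are used.*

With a fixed number of thresholds there is another source of randomness, since all the thresholds on a feature may be too extreme to become valid.

**Theorem 2.** *Assume (1), and let $m$ be constant and $k\ge2$.*

*(i) If $\sum_d(\alpha(d)/\beta(d))^{m(k-2)}=\infty$, then the forest is consistent whenever $X$ has a density on $[0,1]^D$ that is bounded above and away from zero.*

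*(ii) If the series converges and $\beta(d)\ge d^{64}$ for large $d$, then the conclusion of Theorem 1(ii) holds.*

The proofs follow a test pair $(X,Y)$, independent of the training data, down one tree. Let $A_d$ be the cell of depth $d$ that contains $X$, let $S_d$ be its split, and let $\mathcal F_d=\sigma(A_0,\dots,A_d)$. For a $\{0,1\}$-valued function $U$ of $(X,Y)$, put $\bar U_d=\mathbb E[U\mid\mathcal F_d]$. This martingale has a limit $\bar U_\infty=\mathbb E[U\mid\mathcal F_\infty]$.

Write $P_A$ for the law of $(X,Y)$ given $X\in A$. If a split $S$ of $A$ has left child $L$, with $p=P_A(L)$, define

$$\sigma_U(S)=\frac{|\mathrm{Cov}_A(U,\mathbb 1_L)|}{\sqrt{p(1-p)}}\le\frac12 .$$

Thus $\sigma_U(S)^2$ is the variance of $U$ explained by the split. A path has only a finite amount of variance to explain.

**Proposition 3.** *(a) $\sum_d\mathbb E\,\sigma_U(S_d)^2\le1/4$.*

*(b) $\eta_t(X)\to\bar Y_\infty$ almost surely. In particular, the forest is consistent if $\bar Y_\infty=\eta(X)$ almost surely.*

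Next we describe the choice made in one leaf $A$ of depth $d$. Consider the infinite sequence of points that fall in $A$ after its creation. Let $\mathcal G$ record the candidates, the stream assignments of these points, and the values of the estimation points. Given $\mathcal G$, the counted structure points are i.i.d. from $P_A$.

The *deadline* is the first structure arrival at which some candidate is valid and at least $\beta=\beta(d)$ estimation points have been counted. Let $N$ be the number of structure points counted by then, and $V$ the set of candidates valid then. Both are determined by $\mathcal G$. The chosen split $S$ lies in $V$, and is determined by $\mathcal G$ and these $N$ points.

Call a candidate *wide* if both its children have $P_A$-mass at least $6\alpha/(5\beta)$. Appendix A.2 defines a likely $\mathcal G$-measurable event, on which we call the leaf *punctual*. In a punctual leaf with a wide candidate, $N$ is of order $\beta$ and all wide candidates lie in $V$.

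**Proposition 4.** *Fix $\delta>0$. There is $c_0>0$ such that the following holds for large $d$. Condition on $\mathcal G$, and suppose that the leaf is punctual and has a wide candidate. Draw the counted structure points from any law $Q$ equivalent to $P_A$ with $\mathbb E_QY\in[\delta,1-\delta]$. Then for $1\le z\le3\log\beta$,*

$$\sigma^Q_Y(S)\ \ge\ c_0\max_{S'\in V}\sigma^Q_Y(S')-2\sqrt{z/N}$$

*with probability at least $1-Ce^{-z}\log\beta-Ce^{-c\alpha}$. Here $\sigma^Q$ denotes $\sigma$ computed under $Q$.*

The key step is a dichotomy. If some candidate explains a variance well above a small multiple of $\log\beta/\beta$, the leaf spends that much of the budget of $Y$. If none does, then with probability of order at least $\beta^{-1/2}$ the sample looks as though the label depended on a feature of our choosing. The leaf then spends a constant amount of that feature's budget.

**Proposition 5.** *Fix $\delta>0$ and let $U=\mathbb 1\{X_j\le s\}$. For large $d$, every leaf $A$ of depth $d$ with $\mathbb E_AY,\ \mathbb E_AU\in[\delta,1-\delta]$ satisfies*

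$$\mathbb E\big[\sigma_Y(S)^2+\sigma_U(S)^2\big]\ge c\,\frac{\log\beta(d)}{\beta(d)} .$$

If the series in Theorem 1 diverges, the label and a feature therefore cannot both remain uncertain in the limit. The corresponding step for Theorem 2 is as follows. Call a split *central* if $p\in[2/5,3/5]$. By (1), central candidates are wide.

**Proposition 6.** *Let $m$ be constant, let $k\ge2$, and let $X$ have a density as in Theorem 2(i). Let $T$ be a set of one or two coordinates. For large $d$, a leaf of depth $d$ makes a central split along a coordinate in $T$ with probability at least $c\,(\alpha/\beta)^{m(k-|T|)}$.*

For the negative results, let $X$ be uniform on $[0,1]^D$. Call coordinates $1,\dots,D-2$ *decoys* and the last two *hidden*. Let $\psi$ equal $1$ on $[0,\gamma/2)$, $-1$ on $[\gamma/2,\gamma)$ and $0$ elsewhere. For a function $f$ with $|f|\le1$, put

$$\eta(x)=\frac12+\frac18\Big(1+\frac1{2(D-2)}\sum_{i\le D-2}f(x_i)+2\psi(x_{D-1})\psi(x_D)\Big). \tag{2}$$

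Then $\eta\in[1/16,15/16]$. A cell is *blind* if both its hidden sides contain $[0,\gamma)$. The mean of $\eta$ over a blind cell is at least $9/16$, whereas $\eta\le7/16$ where $\psi(x_{D-1})\psi(x_D)=-1$. We choose $f$ to carry just enough signal at every scale to keep the cells blind.

**Proposition 7.** *Under the hypotheses of Theorem 1(ii) or Theorem 2(ii), there are a function $f$ with $|f|\le1$, a set $W\subseteq[0,1]$ with $|W|^{D-2}\ge0.99$, and a summable sequence $\epsilon_d$ with the following property for every $\gamma\in(0,1]$. If each decoy side of a blind leaf at depth $d$ meets $W$ and has length at least $4^{-d}$, then the leaf splits along a hidden coordinate with probability at most $\epsilon_d$.*

## 5. Examples

Take $k\ge3$. The schedules below are given for large $d$, up to rounding.

| $m(d)$ | $\alpha(d)$ | $\beta(d)$ | Consistent? | By |
|---|---|---|---|---|
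| $\log^2d$ | $d\log d$ | $d\log^qd$, $q>1$ | iff $q\le2$ | Theorem 1 |
| $10$ | $25\cdot1.01^d$ | $4\alpha(d)$ | yes | Theorem 2(i) |
| $\log^2d$ | $25\cdot1.01^d$ | $4\alpha(d)$ | no | Theorem 1(ii) |
| constant | $1.1^d$ | $d^q\alpha(d)$, $q>0$ | iff $qm(k-2)\le1$ | Theorem 2 |

The second row is the schedule of the Kinect experiment of Denil et al. (2013). The third row shows that a more thorough search for thresholds destroys its consistency. The first and last rows show that collecting more data per split can do the same.

## 6. Discussion and Future Work

With many thresholds, or with a fixed number and fast-growing $\beta$, we have found exactly when the Poisson rule can be replaced by a fixed number $k\ge3$ of features. On the divergent side of Theorem 1, the density assumption of the original theorem is also unnecessary.

Three cases remain open. For fixed $m$, we have no verdict when both series converge and $\beta$ grows too slowly for Theorem 2(ii). The proof of Proposition 5 uses binary labels, and we have not extended it to more classes. Finally, our function $f$ is rough, and we have not determined the threshold for classes of smooth regression functions.

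## Appendix A. Proofs

### A.1 A note on notation

Logarithms are natural. Within one leaf we drop the argument $d$ from $m,\alpha,\beta$.

The positive constants $c,C$ may change from line to line. They may depend on $D,k,\pi,\tau$ and $\delta$, and in the setting of Theorem 2 on $m$ and the density bounds. They do not depend on $d$, on the cell, or otherwise on the distribution. The phrase "large $d$" and the notation $o(1)$ are also uniform over cells and over such distributions.

Since the marginals are continuous, the mass $p$ of the left child of a candidate is uniform on $(0,1)$.

### A.2 Preliminaries

We use the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality in the form of Massart (1990). The empirical distribution function of $n$ i.i.d. real variables is uniformly within $\sqrt{z/(2n)}$ of the true one, with probability at least $1-2e^{-z}$.

**Lemma 8.** *Let $Q$ have continuous marginals in $X$, with $\mathbb E_QY\in[\delta,1-\delta]$. Let $g_n(S)$ be the square root of the information gain of $S$ on $n$ i.i.d. points from $Q$. Let $1\le z\le\delta^2n/4$ and $\rho=\sqrt{z/n}$. There is a constant $C_1\ge1$ such that, with probability at least $1-Ce^{-z}\log(2n)$, every axis-aligned split with two children of positive mass satisfies*

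$$g_n(S)\le C_1\big(\sigma^Q_Y(S)+\rho\big),\qquad \sigma^Q_Y(S)\le C_1\big(g_n(S)+\rho\big).$$

*Proof.* Fix a coordinate, a direction, a label $y$, and an integer $1\le i\le\lceil\log_2(2n)\rceil$. Let $R$ be the half-space of mass $2^{-i}$ in that coordinate and direction. Let $q=Q(R\times\{y\})$, and let $n_R$ be the number of sample points in $R\times\{y\}$.

Bernstein's inequality gives $|n_R-nq|\le\sqrt{2nqz}+z$, except with probability $2e^{-z}$. Given $n_R$, apply DKW to the points in $R\times\{y\}$. Except with a further probability $2e^{-z}$, every half-space $L\subseteq R$ satisfies

$$n\,|\hat Q(L\times\{y\})-Q(L\times\{y\})|\le\sqrt{n_Rz/2}+|n_R-nq|\le C(\sqrt{nqz}+z),$$

where hats denote empirical quantities. Take a union bound over the $O(\log 2n)$ choices. By Hoeffding's inequality we may also assume that the empirical mean $\hat y$ of the labels is within $\rho\le\delta/2$ of $\mathbb E_QY$.

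Now fix a split. Let $L$ be its lighter child, of mass $p\le1/2$; the value of $\sigma$ does not depend on which child is used. The smallest $R$ containing $L$ up to a null set has mass at most $2p+1/n$. Hence

$$|\hat Q(L\times\{y\})-Q(L\times\{y\})|\le C(\rho\sqrt p+\rho^2),\qquad y=0,1 .$$

Write $\sigma=\sigma_Y^Q(S)$, and let $\hat\sigma$ be its empirical version, taken to be zero if a child is empty. Let $C_2$ be a large constant.

- If $p\le C_2\rho^2$, then $\sigma^2\le p$ and $\hat\sigma^2\le\hat p$ are both $O(\rho^2)$.
- Otherwise $|\hat p-p|\le p/2$, so $\hat p(1-\hat p)$ is within a factor 8 of $p(1-p)$. The empirical and true covariances of $Y$ and $\mathbb 1_L$ differ by at most $C\rho\sqrt p$.

In both cases $\hat\sigma\le C(\sigma+\rho)$ and $\sigma\le C(\hat\sigma+\rho)$.

The information gain is the weighted average over the two children of the binary divergence $\mathrm{kl}(\hat y_{\rm child},\hat y)$. Since $2(a-b)^2\le\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$, we have $2\hat\sigma^2\le g_n^2\le\hat\sigma^2/(\hat y(1-\hat y))$. The lemma follows. ∎

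**Punctual leaves.** Let $\nu(b)$ be the number of structure points counted up to and including the first one after the $b$-th counted estimation point. By Chernoff bounds, there are constants $c_\pi,C_\pi$ such that $c_\pi b\le\nu(b)\le C_\pi b$ except with probability $Ce^{-cb}$. A leaf is *punctual* if

- these inequalities hold for $b=\alpha$ and $b=\beta$, and
- every wide candidate is valid once $\beta$ estimation points have been counted.

Each child of a wide candidate expects at least $6\alpha/5$ of those $\beta$ points. So, given the candidates,

$$\mathbb P(\text{the leaf is not punctual})\le Cme^{-c\alpha}. \tag{3}$$

This bound is summable over $d$ by (1). A punctual leaf cannot split before it has counted $c_\pi\alpha$ structure points. If it has a wide candidate, then $N=\nu(\beta)$.

**Central splits.** Let $U=\mathbb 1\{X_j\le s\}$ with $u=\mathbb E_AU\in[\delta,1-\delta]$. A central split $S$ along coordinate $j$ has covariance $\min(p,u)(1-\max(p,u))\ge2\delta/5$ with $U$. Therefore

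$$\sigma_U(S)\ge\delta/2. \tag{4}$$

### A.3 Proof of Proposition 3

The tree is independent of $(X,Y)$, and all points of a cell have the same path down to that cell. So given $\mathcal F_d$, the test pair has law $P_{A_d}$.

For fixed $x$, the cell of depth $d$ containing $x$ is created at a stopping time. The points that fall in it afterwards are i.i.d. from its conditional law and independent of the past. Thus, given $\mathcal F_d$, the procedure in $A_d$ runs on fresh data, independently of $(X,Y)$.

(a) Given $\mathcal F_d$ and $S_d$, the increment $\bar U_{d+1}-\bar U_d$ equals $\mathrm{Cov}_{A_d}(U,\mathbb 1_L)/p$ with probability $p$. Otherwise it equals $-\mathrm{Cov}_{A_d}(U,\mathbb 1_L)/(1-p)$. Its conditional second moment is therefore $\sigma_U(S_d)^2$. Martingale increments are orthogonal, so the sum is at most $\mathrm{Var}(U)\le1/4$.

(b) Fix $\epsilon>0$, and consider the $2km(d)$ candidate children of $A_d$. In each, the labels of the estimation points that arrive after counting starts are i.i.d. Call a child *inaccurate* if, for some $n\ge\alpha(d)$, the mean of the first $n$ labels differs from their expectation by more than $\epsilon$.

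By Hoeffding's inequality, some child is inaccurate with probability at most $C_\epsilon m(d)e^{-2\epsilon^2\alpha(d)}$. This is summable by (1), so almost surely it happens for only finitely many $d$.

The cell $A_{d+1}$ is one of these children, and while it is a leaf its estimate is such a mean with $n\ge\alpha(d)$. The depth of the leaf containing $X$ tends to infinity. Hence $\eta_t(X)\to\bar Y_\infty$ almost surely.

If $\bar Y_\infty=\eta(X)$ almost surely, then on $\{\eta(X)\ne1/2\}$ every tree eventually casts the Bayes vote. Dominated convergence gives consistency. ∎

### A.4 Proof of Proposition 4

Write $\sigma=\sigma_Y^Q$ and $\rho=\sqrt{z/N}$. Apply Lemma 8 at sample size $N$ with parameter $z$. Apply it also at every sample size $n\ge c_\pi\alpha$, with parameter $c_1n$, where $c_1=\min(\delta^2/4,\ \tau/(4C_1^2))$. These applications are allowed for large $d$. Their total failure probability is at most $Ce^{-z}\log\beta+Ce^{-c\alpha}$.

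Suppose none fails. If the leaf splits before the deadline, then $\sqrt\tau<C_1\sigma(S)+\sqrt\tau/2$. So $\sigma(S)\ge\sqrt\tau/(2C_1)$, while $\sigma\le1/2$ for all splits.

If it splits at the deadline, then $S$ maximizes $g_N$ over $V$. For $S'\in V$,

$$\sigma(S')\le C_1\big(g_N(S)+\rho\big)\le C_1^2\big(\sigma(S)+2\rho\big).$$

Take $c_0=\min(\sqrt\tau/C_1,\ C_1^{-2})$. ∎

### A.5 Proof of Proposition 5

By (3), with probability at least $k/(5D)-o(1)$ the leaf is punctual and has a central candidate $S^\circ$ along coordinate $j$. Condition on such a value of $\mathcal G$. Then $S^\circ\in V$, and $\sigma_U(S^\circ)\ge\delta/2$ by (4).

Let $z=\epsilon\log\beta$ and $\rho=\sqrt{z/N}$, where the constant $\epsilon\in(0,1]$ is chosen below. For large $d$, the conclusion of Proposition 4 holds with probability at least $1/2$. Put $K=3/c_0$.

*Case 1: some $S'\in V$ has $\sigma_Y(S')\ge K\rho$.* Proposition 4 with $Q=P_A$ gives $\sigma_Y(S)\ge\rho$ with probability at least $1/2$. Since $\rho^2\ge\epsilon\log\beta/(C_\pi\beta)$, we are done.

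*Case 2: every $S'\in V$ has $\sigma_Y(S')<K\rho$.* We change the measure. Let $y=\mathbb E_AY$ and $u=\mathbb E_AU$, and define

$$w(x)=\mathbb E[(Y-y)^2\mid X=x],\qquad h=\frac{(Y-y)(U-u)}{w(X)} .$$

Since $|Y-y|\ge\delta$, we have $w\ge\delta^2$ and $|h|\le\delta^{-2}$. Let $\theta=K'\rho$, for a constant $K'$ chosen below, and define

$$dQ=Z^{-1}(1+\theta h)\,dP_A,\qquad Z=1+\theta\,\mathbb E_Ah .$$

For large $d$ we have $\theta\delta^{-2}\le1/5$. Then $Z\in[4/5,6/5]$ and $dQ/dP_A\in[2/3,3/2]$.

By the definition of $w$, every bounded function $v(X)$ satisfies

$$Z\,\mathbb E_Q[(Y-y)v]=\mathrm{Cov}_A(Y,v)+\theta\,\mathrm{Cov}_A(U,v).$$

Taking $v=1$ shows that $\mathbb E_QY=y$. The left side is therefore $Z\,\mathrm{Cov}_Q(Y,v)$. Now take $v=\mathbb 1_L$, and use the bounds on $Z$ and $dQ/dP_A$. For every $S'\in V$,

$$\tfrac12\big(K'\sigma_U(S')-K\big)\rho\ \le\ \sigma_Y^Q(S')\ \le\ 2\big(K'\sigma_U(S')+K\big)\rho .$$

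Apply Proposition 4 under $Q$, using the upper bound for $S$ and the lower bound for $S^\circ$. With $Q$-probability at least $1/2$,

$$2\big(K'\sigma_U(S)+K\big)\ \ge\ \tfrac{c_0}2\big(K'\delta/2-K\big)-2 .$$

Choose $K'\ge1$ so large that this implies $\sigma_U(S)\ge c_0\delta/16$. The choice depends only on $c_0$ and $\delta$.

Let $E$ be the event $\{\sigma_U(S)\ge c_0\delta/16\}$. Given $\mathcal G$, it depends only on the first $N$ counted structure points. We have

$$\mathbb E_A(dQ/dP_A)^2=1+\theta^2\,\mathrm{Var}_A(h)/Z^2\le1+2\theta^2\delta^{-4}.$$

The Cauchy–Schwarz inequality then gives

$$\tfrac14\le Q^N(E)^2\le P_A^N(E)\exp\big(2N\theta^2\delta^{-4}\big)=P_A^N(E)\,\beta^{\,2K'^2\delta^{-4}\epsilon}.$$

Choose $\epsilon=\delta^4/(4K'^2)$. Then $P_A^N(E)\ge\beta^{-1/2}/4$, so $\mathbb E[\sigma_U(S)^2\mid\mathcal G]\ge c\beta^{-1/2}\ge c\log\beta/\beta$. ∎

### A.6 Proof of Proposition 6

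With probability at least $c$, the candidate coordinates include $T$. Consider the sub-box of $A$ in which

- each coordinate in $T$ lies between its $2/5$ and $3/5$ quantiles under $P_A$, and
- each other candidate coordinate lies below its $\alpha/(4k\beta)$ quantile.

The density bounds show that this box has $P_A$-mass at least $c(\alpha/\beta)^{k-|T|}$. So all $m$ points that define the candidates fall in it with probability at least $c(\alpha/\beta)^{m(k-|T|)}$.

Condition on such candidates. Those along $T$ are central. With probability $1-o(1)$, the leaf is punctual and its deadline comes before $2\beta$ estimation points have been counted.

The left children of all other candidates have a union of mass at most $\alpha/(4\beta)$. By Markov's inequality, with probability at least $1/2$ this union receives fewer than $\alpha$ of the first $2\beta$ estimation points. So with probability at least $1/4$, the set $V$ contains only candidates along $T$. ∎

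### A.7 Proof of Proposition 7

**The function $f$.** Let $1/2\ge a_0\ge a_1\ge\dots>0$ be square summable. An interval of *level* $\ell$ is one of the form $[i8^{-\ell},(i+1)8^{-\ell})\subseteq[0,1)$.

Start from $f_0=0$. Given $f_\ell$, which is constant on intervals of level $\ell$, call such an interval *live* if $|f_\ell|\le1/2$ on it. Obtain $f_{\ell+1}$ by adding $a_\ell$ on the left half and $-a_\ell$ on the right half of every live interval.

This is a martingale bounded by 1. Let $f$ be its limit, and let $W_0$ be the set of points whose intervals are live at every level. By Kolmogorov's maximal inequality,

$$|[0,1]\setminus W_0|\le4\sum_\ell a_\ell^2. \tag{5}$$

The primitive $\Phi(s)=\int_0^sf$ is a sum of tent functions, as in Takagi's classical construction. It is far from every line at every live scale.

**Lemma 9.** *Let $J$ be a live interval of level $\ell$, and let $\phi$ be affine. Then $|\Phi-\phi|\ge a_\ell|J|/20$ throughout one of the eight subintervals of $J$ of level $\ell+1$.*

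*Proof.* On $J$ we can write $\Phi-\phi=H+H_1$. Here $H$ is an affine function plus a tent of height $a_\ell|J|/2$. The finer levels contribute $H_1$, and

$$|H_1|\le\sum_{i\ge1}a_\ell8^{-i}|J|/2=a_\ell|J|/14 .$$

The value of $H$ at the midpoint exceeds the average of its endpoint values by $a_\ell|J|/2$. So $H^*=\max|H|\ge a_\ell|J|/4$, and this maximum is attained at one of these three points.

The slope of $H$ is at most $4H^*/|J|$ in absolute value. Hence $|H|\ge H^*/2\ge a_\ell|J|/8$ on a subinterval adjacent to that point. Finally, $1/8-1/14>1/20$. ∎

**Splits in a blind leaf.** In a blind leaf the coordinates are independent, and $\psi$ has mean zero on both hidden sides. So every hidden split has $\sigma_Y=0$.

Consider a decoy side $I$, and let $\phi_I$ be the chord of $\Phi$ over $I$. With $\kappa=1/(16(D-2))$, the split at $s\in I$ has covariance $\kappa(\Phi(s)-\phi_I(s))/|I|$ with $Y$. Therefore

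$$\sigma_Y\ge2\kappa\,|\Phi(s)-\phi_I(s)|/|I|. \tag{6}$$

Take $c_0$ from Proposition 4 with $\delta=1/16$, and fix $K_0>2\sqrt{3/c_\pi}/c_0$. Call a threshold *good* if its split is wide and has $\sigma_Y\ge K_0\sqrt{\log\beta/\beta}$.

Suppose the leaf is punctual and has a good candidate. Proposition 4 with $z=3\log\beta$ gives $\sigma_Y(S)>0$, except with probability $C\beta^{-2}+Ce^{-c\alpha}$. In that case $S$ is not a hidden split.

At least $k-2$ candidate coordinates are decoys, and their thresholds are independent and uniform. Suppose that on each decoy side the fraction of thresholds that are not good is at most $q_d$. For large $d$ we may then take

$$\epsilon_d=q_d^{\,m(d)(k-2)}+C\beta(d)^{-2}+Cm(d)e^{-c\alpha(d)},$$

and for the remaining $d$ we take $\epsilon_d=1$. The last two terms are summable under either set of hypotheses. It remains to choose the $a_\ell$ and bound $q_d$. Neither step involves $\gamma$.

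**Under the hypotheses of Theorem 1(ii).** Let $b_\ell=\max(\beta(\ell),3)$ and

$$a_\ell=\min\Big(\zeta,\ \frac{800K_0}{\kappa}\sqrt{\frac{\log b_\ell}{b_\ell}}\Big).$$

This sequence is nonincreasing. Since the series in Theorem 1 converges, $\sum a_\ell^2\to0$ as $\zeta\to0$.

Let $W$ be the set of points $x$ such that $|I\setminus W_0|<|I|/80$ for every interval $I\subseteq[0,1]$ containing $x$. The Hardy–Littlewood maximal inequality and (5) give $1-|W|\le C\sum a_\ell^2$. Fix $\zeta\le1/2$ so small that $|W|^{D-2}\ge0.99$.

Let $I$ meet $W$ and have length at least $4^{-d}$. Its middle fifth contains an interval $J$ of some level $\ell$ with $|J|>|I|/80$. This interval meets $W_0$, so it is live. Also $8^{-\ell}>4^{-d}/80$, so $\ell\le d$ for large $d$.

By Lemma 9 and (6), a set of central thresholds of measure at least $|I|/640$ has $\sigma_Y\ge\kappa a_d/800$. For large $d$ these thresholds are good. So we may take $q_d=1-1/640$. Then $\sum_dq_d^{\,m(d)(k-2)}<\infty$, because $k\ge3$ and $m(d)/\log d\to\infty$.

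**Under the hypotheses of Theorem 2(ii).** Convergence of the series forces $k\ge3$. Let $a_\ell=1/(4(\ell+1)^2)$. Then $\sum a_\ell<1/2$, so every interval is live. Take $W=[0,1]$.

Let $|I|\ge4^{-d}$, and let $\ell_0\le d$ be the largest level with $8^{-\ell_0}\ge|I|$. Cover $I$ by at most two intervals of level $\ell_0$, of total length at most $16|I|$. Apply Lemma 9 with $\phi=\phi_I$ to these intervals, then to the seven remaining subintervals of each, and so on for $r$ rounds. Outside a set of measure $16(7/8)^r|I|$, we obtain

$$|\Phi-\phi_I|\ge a_{d+r}8^{-r}|I|/20 .$$

Take $r=\lfloor\frac14\log_8\beta\rfloor$. Then $8^{-r}\ge\beta^{-1/4}$. Also $(7/8)^r\le C\beta^{-1/63}$, since $\frac14\log_8(8/7)>1/63$. The assumption $\beta\ge d^{64}$ gives $a_{d+r}\ge c\beta^{-1/32}$.

By (6), outside the exceptional set $\sigma_Y\ge c\beta^{-9/32}$, which exceeds $K_0\sqrt{\log\beta/\beta}$ for large $d$. The thresholds that are not wide form a fraction $12\alpha/(5\beta)$ of $I$. Hence we may take $q_d\le C(\alpha/\beta+\beta^{-1/63})$, and

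$$q_d^{\,m(k-2)}\le C(\alpha/\beta)^{m(k-2)}+Cd^{-64/63}.$$

This is summable. ∎

### A.8 Proof of Theorems 1(i) and 2(i)

By Proposition 3(b), it suffices to show that $\bar Y_\infty=\eta(X)$ almost surely. Given $X$, the label $Y$ is independent of the path, so $\mathbb E[Y\mid X,\mathcal F_\infty]=\eta(X)$.

Call coordinate $j$ *resolved* if $\bar U_\infty\in\{0,1\}$ for all $U=\mathbb 1\{X_j\le s\}$ with $s$ rational. This event belongs to $\mathcal F_\infty$. On it, $X_j$ is constant under the conditional law given $\mathcal F_\infty$.

*Theorem 1(i).* Fix $\delta>0$ and $U=\mathbb 1\{X_j\le s\}$. Propositions 3(a) and 5 give

$$\sum_d\frac{\log\beta(d)}{\beta(d)}\,\mathbb P\big(\bar Y_d,\bar U_d\in[\delta,1-\delta]\big)<\infty .$$

The weights are not summable, so the probabilities have lower limit zero. By Fatou's lemma, $\mathbb P(\bar Y_\infty,\bar U_\infty\in(\delta,1-\delta))=0$.

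Let $j$, rational $s$ and rational $\delta$ vary. Almost surely, either $\bar Y_\infty\in\{0,1\}$ or every coordinate is resolved. Now $\bar Y_\infty=\mathbb E[\eta(X)\mid\mathcal F_\infty]$ and $0\le\eta\le1$. In either case, therefore, $\bar Y_\infty=\eta(X)$. ∎

*Theorem 2(i).* Let $U=\mathbb 1\{X_i\le s\}$ and $U'=\mathbb 1\{X_j\le s'\}$ with $i\ne j$. Proposition 6 with $T=\{i,j\}$, inequality (4) and Proposition 3(a) give

$$\sum_d\big(\alpha(d)/\beta(d)\big)^{m(k-2)}\,\mathbb P\big(\bar U_d,\bar U'_d\in[\delta,1-\delta]\big)<\infty .$$

As above, it follows that almost surely at most one coordinate is unresolved.

If $\alpha/\beta\not\to0$, then $\sum_d(\alpha/\beta)^{m(k-1)}=\infty$. The same argument with $T=\{j\}$ shows that every coordinate is resolved, and we are done. So assume $\alpha/\beta\to0$.

Let $U=\mathbb 1\{X_j\le s\}$, and consider a leaf with $|\mathrm{Cov}_A(Y,U)|\ge\delta$. Then $\mathbb E_AY,\mathbb E_AU\in[\delta,1-\delta]$. With probability at least $k\delta/D$, the leaf has a candidate along coordinate $j$ with $|p-\mathbb E_AU|\le\delta/2$. This candidate has covariance at least $\delta/2$ with $Y$ in absolute value, so $\sigma_Y\ge\delta$. It is wide for large $d$.

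By (3) and Proposition 4 with $z=\log\beta$, such a leaf has $\mathbb E\,\sigma_Y(S)^2\ge c$ for large $d$. Proposition 3(a) now gives

$$\sum_d\mathbb P\big(|\mathrm{Cov}(Y,U\mid\mathcal F_d)|\ge\delta\big)<\infty .$$

By martingale convergence, $\mathrm{Cov}(Y,U\mid\mathcal F_\infty)=0$ almost surely, for all $j$ and rational $s$.

Under the conditional law given $\mathcal F_\infty$, at most one coordinate of $X$ varies. The binary variable $Y$ is uncorrelated with the indicator of every half-line in that coordinate, so it is conditionally independent of $X$. Hence $\bar Y_\infty=\mathbb E[Y\mid X,\mathcal F_\infty]=\eta(X)$. ∎

### A.9 Proof of Theorems 1(ii) and 2(ii)

Take $f$, $W$ and $\epsilon_d$ from Proposition 7. Choose $d_0\ge1$ and then $\omega\in(0,1)$ such that

$$\sum_{d\ge d_0}(\epsilon_d+2^{-d})\le0.01,\qquad 2\omega\sum_{d<d_0}m(d)\le0.01 .$$

Define $\eta$ by (2) with $\gamma=\omega^{d_0}$. Let $B=\{x:\psi(x_{D-1})\psi(x_D)=-1\}$, a set of measure $\gamma^2/2$. Condition on $X\in B$. The decoy coordinates of $X$ remain independent and uniform. We bound the probabilities of four bad events.

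1. Some decoy coordinate of $X$ lies outside $W$. This has probability at most $0.01$.

2. For some $d<d_0$, a hidden candidate threshold of $A_d$ falls in the first $\omega$ fraction of its side. Thresholds are uniform, so this has probability at most $0.01$. If it does not happen, induction shows that the hidden sides of $A_d$ contain $[0,\omega^d)$ for all $d\le d_0$. In particular, $A_{d_0}$ is blind.

3. For some $d\ge d_0$, a decoy side of $A_d$ is shorter than $4^{-d}$. Fix the tree and the hidden coordinates of $X$. The cells of depth $d$ cut the remaining cube $[0,1]^{D-2}$ into at most $2^d$ boxes. Those with a side shorter than $4^{-d}$ have total volume at most $2^{-d}$. So this event has probability at most $\sum_{d\ge d_0}2^{-d}$.

4. For some $d\ge d_0$, the cell $A_d$ satisfies the hypotheses of Proposition 7 but splits along a hidden coordinate. This has probability at most $\sum_{d\ge d_0}\epsilon_d$.

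With probability at least $0.97$, none of these occurs. Every $A_d$ is then blind, so $\bar Y_\infty\ge9/16$. By Proposition 3(b), the tree eventually votes 1 at $X$.

Given $X\in B$, the expected fraction of trees voting 0 at time $t$ is therefore at most $0.03+o(1)$, whatever the number of trees. By Markov's inequality, the forest predicts 0 with conditional probability at most $0.06+o(1)$.

On $B$ we have $\eta\le7/16$. Each prediction of 1 there adds $1-2\eta\ge1/8$ to the conditional risk. The lower limit of the excess risk is thus at least

$$0.94\cdot\frac18\cdot\frac{\gamma^2}2>0. \qquad ∎$$
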